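\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Testing Subgraph Restrictions in Sparse Networks:\\ The Curse of Dimensionality Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Specification tests based on conditional subgraph probabilities appear to avoid the curse of dimensionality. In dense networks, the statistic of Ding (2026a) is normalized by the dimension $d$ of one agent's covariates, whatever the size of the subgraph. I show that sparsity removes this advantage, for every test. Consider $N$ agents, a bounded graphon, and mean degree of order $\lambda$. If $\beta>3d/4$ and $\lambda$ grows faster than every power of $\log N$, the minimax rate for testing the triangle restriction against $\beta$-H\"older alternatives in $L^2$ is
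\[
\max\bigl\{N^{-2\beta/(4\beta+d)},\ \lambda^{-6\beta/(4\beta+3d)}\bigr\}.
\]
The effective dimension therefore jumps from $d$ to $3d$ at an explicit degree between $N^{1/3}$ and $N^{1/2}$. For the probability of a cycle of any odd length $p$, with $\beta\ge p(p-2)d$ and a large bounded mean degree, the minimax separation is of order $\lambda^{-2p\beta/(4\beta+pd)}$, so that all $pd$ covariates count. The lower bounds hold even if the link probabilities are correctly specified.
\end{abstract}

\section{Introduction}

A model of link formation predicts how often groups of agents form triangles and other patterns, and how these frequencies vary with the agents' covariates. Ding (2026a) turns these predictions into a specification test for conditionally independent dyad (CID) models. The probability of a pattern on $p$ agents is a function of $pd$ covariates, yet the statistic is normalized by $Nh^{d/2}$, where $h$ is the bandwidth. This suggests that the test behaves like one with $N$ observations and only $d$ regressors. Ding derives the null distribution in dense networks and leaves sparse networks open. In most economic networks, however, an agent is linked to a small fraction of the others.

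This paper determines how far the reduction in dimension extends. I test the restriction on the probability of a cycle of odd length $p$, with the triangle as the leading case. Probabilities are rescaled to be of order one, the graphon is bounded, and the covariates have a density bounded away from zero and infinity on a cube. Let $\lambda$ be the order of the mean degree, and let the cycle probability have H\"older smoothness $\beta$. Two rates matter:
\begin{equation}\label{eq:rates}
\epsilon_A:=N^{-2\beta/(4\beta+d)},\qquad
\epsilon_C:=\lambda^{-2p\beta/(4\beta+pd)},\qquad
\epsilon^*:=\max\{\epsilon_A,\epsilon_C\}.
\end{equation}
The first is the classical testing rate with $N$ observations and $d$ regressors. It results from balancing Ding's normalization against the smoothing bias. The second is the classical rate with $pd$ regressors and $\lambda^p$ observations, which is the order of the number of cycles in the network. I prove three results.
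\begin{enumerate}
\item For all $\beta>0$ and $\lambda\ge1$, a feasible test attains $\epsilon^*$ and no test improves on $\epsilon_A$ (Theorems~\ref{thm:upper} and~\ref{thm:agent}). In dense networks, $\epsilon_A$ is thus the minimax rate.
\item For triangles, $\epsilon^*$ is the minimax rate whenever $\beta>3d/4$ and $\lambda$ grows faster than every power of $\log N$ (Theorem~\ref{thm:triangle}). The effective dimension is $d$ above the degree $N^{(4\beta+3d)/(12\beta+3d)}$ and $3d$ below it.
\item For every odd $p$ and $\beta\ge p(p-2)d$, the minimax separation at a large fixed $\lambda$ is of order $\epsilon_C$ (Theorem~\ref{thm:cycle}). Hence the effective dimension can be an arbitrarily large multiple of $d$.
\end{enumerate}
For example, a network with mean degree $N^{1/3}$ has about $N$ triangles. The best rate for the triangle restriction is then $N^{-2\beta/(4\beta+3d)}$, exactly as with $N$ independent observations on $3d$ regressors. The condition $\beta>3d/4$ is also the one under which Ding's bandwidth restriction, $Nh^{2d}/\log N\to\infty$, admits the optimal bandwidth $h\asymp N^{-2/(4\beta+d)}$.

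The difficulty is in the sparse lower bounds. A test may use any feature of the network, and a CID model cannot change its triangle probabilities alone. Unobserved heterogeneity that moves them also moves those of four-cycles and larger subgraphs. I spread the heterogeneity over many latent dimensions and multiply it by random signs attached to pairs of covariate cells. Each resulting model is easy to distinguish from the null, but their mixture is not. Proving this requires an upper bound on the log second moment of a likelihood ratio in which several diverging terms cancel exactly. Lemma~\ref{lem:gauss} provides it.

\paragraph{Related literature.}
To my knowledge, these are the first minimax rates for testing covariate-conditional cycle restrictions in sparse networks. Three lines of work are closest.

The first is specification testing. For independent data, kernel tests and their optimal rates are studied by H\"ardle and Mammen (1993), Guerre and Lavergne (2002), and Ingster and Suslina (2003), whose random-bump method I use. Ding (2026a) and Hounyo, Lin, and Song (2026) develop tests for subgraph and dyadic moments. The latter also obtain local power in fixed directions.

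The second is nonparametric regression on networks. Graham, Niu, and Powell (2021) show that dyadic regression has effective dimension $d$ in the minimax sense. Ding (2026b) extends their upper bound to groups of any size. Bickel, Chen, and Levina (2011) study subgraph moments in sparse networks without covariates.

The third is the detection of latent structure in random graphs. High-dimensional latent vectors are known to reveal themselves mainly through triangles (Bubeck et al., 2016; Liu and R\'acz, 2023; Mao, Wu, and Xu, 2026; Du et al., 2026), and my triangle alternatives build on this idea. Those lower bounds concern a single model without covariates, whose triangle signal is below the noise. Here the signal of each model diverges. Among the tools I borrow are the truncated second moment (Arias-Castro and Verzelen, 2014), log-concave approximation of partition functions (Lacker, Mukherjee, and Yeung, 2024), and a diagonal correction in the spirit of Thouless, Anderson, and Palmer (1977). For bounded degree I use conditioning on short cycles (Robinson and Wormald, 1992; Janson, 1995; Mossel, Neeman, and Sly, 2015).

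\paragraph{Outline.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:test} defines the hypotheses and analyzes a test. Section~\ref{sec:agent} proves the lower bound $\epsilon_A$, and Section~\ref{sec:sparse} the lower bounds $\epsilon_C$. Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

Agents $i=1,\ldots,N$ have i.i.d.\ covariates $X_i\in[0,1]^d$ with density $f$. They also have i.i.d.\ uniform latent variables $U_i$, independent of the covariates. Given these variables, the links $D_{ij}=D_{ji}$ are independent, with
\[
\Pr(D_{ij}=1\mid X,U)=\rho\,w(X_i,X_j,U_i,U_j).
\]
The graphon $w$ is symmetric and measurable, with values in $[0,1]$. The sparsity $\rho=\rho_N\in[1/N,1]$ is known, and $\lambda:=N\rho$. The dense model has $\rho=1$. The researcher observes $(X,D)$. Since any random vector can be written as a function of a uniform variable, I allow vector-valued $U_i$ in the constructions.

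Fix an odd $p\ge3$, and read indices around a cycle cyclically. Define
\[
g(x,y):=\int w(x,y,u,v)\,du\,dv,\qquad
q(x):=\int\prod_{a=1}^p w(x_a,x_{a+1},u_a,u_{a+1})\,du .
\]
Then $\rho^pq(x)$ is the probability that agents with covariates $x=(x_1,\ldots,x_p)$ have all the links of the cycle. In the notation of Ding (2026a), it is the homomorphism density $Q(S,x)$ of the $p$-cycle. For triangles it also equals the induced probability $P(S,x)$ on which Ding's statistic is based.

The parametric model is $w=e_\theta(x,y)$, with $\theta$ in a compact Euclidean set $\Theta$. It implies $q=q_\theta:=\prod_a e_\theta(x_a,x_{a+1})$. Fix $\beta>0$, and let $\bar\beta$ be the smallest integer greater than $\beta$.

\begin{assumption}[Design and parametric family]\label{ass}
For a constant $c_0>0$:
\begin{enumerate}
\item[(i)] $c_0\le f\le1/c_0$ and $c_0\le e_\theta\le1-c_0$. The derivatives of $e_\theta$ in $(x,y)$ up to order $\bar\beta$ are continuous and bounded by $1/c_0$.
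\item[(ii)] $\|e_\theta-e_{\theta'}\|_\infty\le|\theta-\theta'|/c_0$. There is a known symmetric instrument vector $\zeta(x,y)$, of fixed dimension and with $|\zeta|\le1/c_0$, such that
$|E[\zeta(X_1,X_2)(e_\theta-e_{\theta'})(X_1,X_2)]|\ge c_0|\theta-\theta'|$.
\end{enumerate}
\end{assumption}

This assumption is maintained throughout. The family may depend on $N$ as long as $c_0$ does not. It covers the logit model whose intercept drifts like $\log\rho$ (Graham, 2024), with smooth, non-collinear regressors as instruments.

\section{Model specification test}\label{sec:test}

\subsection{Hypotheses}

Let $\|\cdot\|_\beta$ be the usual H\"older norm on $[0,1]^{pd}$. Fix a constant $L$ with $L\ge1+\|q_\theta\|_\beta$ for all $\theta$ and $N$. The hypotheses are
\begin{align*}
\mathcal H_0&:=\{w:\ g=e_\theta\text{ and }q=q_\theta\text{ for some }\theta\in\Theta\},\\
\mathcal H_1(\epsilon)&:=\{w:\ \|q\|_\beta\le L\text{ and }\textstyle\inf_\theta\|q-q_\theta\|_{L^2}\ge\epsilon\}.
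\end{align*}
The null combines the subgraph restriction with correct specification of the link probabilities, as in the proof of Theorem~5.2 of Ding (2026a). It permits unobserved heterogeneity that leaves these two moments unchanged. As in that paper, smoothness is imposed on the subgraph probability and not on the graphon. The minimax risk is
\[
\mathcal R_N(\epsilon):=\inf_\varphi\Bigl\{\sup_{\mathcal H_0}E[\varphi]+\sup_{\mathcal H_1(\epsilon)}E[1-\varphi]\Bigr\},
\]
where the infimum is over all tests.

\begin{definition}
A sequence $\epsilon_N$ is \emph{attainable} if for every $\alpha>0$ there is $M$ with $\limsup_N\mathcal R_N(M\epsilon_N)\le\alpha$. It is a \emph{lower bound} if for every $\alpha>0$ there is $c>0$ with $\liminf_N\mathcal R_N(c\epsilon_N)\ge1-\alpha$. It is the \emph{minimax rate} if it is both.
\end{definition}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, on $\rho$, or on the small parameter $t$ of the lower bounds. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

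\subsection{Test statistic}

Split the agents into three groups of size $n=\lfloor N/3\rfloor$. In the first, let $\widehat\theta$ minimize the norm of
\[
\widehat\Psi(\theta):=\binom n2^{-1}\sum_{i<j}\zeta(X_i,X_j)\{D_{ij}/\rho-e_\theta(X_i,X_j)\}.
\]
Partition $[0,1]^d$ into $k=h^{-d}$ cubes of side $h=1/\lfloor(\epsilon^*)^{-1/\beta}\rfloor$. On each cube take the rescaled Legendre basis of polynomials of degree less than $\bar\beta$, orthonormal in $L^2$. Let $\Phi(x)$ collect the $p$-fold tensor products of these functions. In each of the other two groups compute
\[
\widehat\xi:=\frac{(n-p)!}{n!}\sum_{\mathbf i}\Phi(X_{\mathbf i})Y_{\mathbf i},\qquad
Y_{\mathbf i}:=\rho^{-p}\prod_{a=1}^pD_{i_ai_{a+1}}-q_{\widehat\theta}(X_{\mathbf i}),
\]
where $\mathbf i$ ranges over ordered $p$-tuples of distinct agents. The statistic is the inner product $T:=\widehat\xi_1^\top\widehat\xi_2$ of the two vectors. It does not use $f$.

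\begin{theorem}[Upper bound]\label{thm:upper}
For every $\beta>0$ and $\lambda\ge1$, the test that rejects when $T>M(\epsilon^*)^2$ shows that $\limsup_N\mathcal R_N(M\epsilon^*)\le C/M^2$ for all $M\ge C$. In particular, $\epsilon^*$ is attainable.
\end{theorem}

\begin{proof}
Condition on the first group. Put $\Delta:=q-q_{\widehat\theta}$ and $f_W(x):=\prod_af(x_a)$. The two vectors are independent, with mean $\xi=\int\Phi\Delta f_W$ and a common covariance matrix $\Sigma$. Hence
\[
E[T]=|\xi|^2,\qquad \operatorname{Var}[T]\le2|\xi|^2\|\Sigma\|_F+\|\Sigma\|_F^2 .
\]

\step{Step 1: The covariance.}
Disjoint tuples are independent. Consider an overlap pattern with $v\ge1$ shared agents and $e$ shared cycle edges. It accounts for a fraction $O(N^{-v})$ of all pairs of tuples, and $E[|Y_{\mathbf i}Y_{\mathbf j}|\mid X]\le4\rho^{-e}$.

Each coordinate of $\Phi$ is bounded by $Ck^{p/2}$ and supported on one product of cubes. Thus $E[\Phi(X_{\mathbf i})\Phi(X_{\mathbf j})^\top Y_{\mathbf i}Y_{\mathbf j}]$ has at most $Ck^{2p-v}$ nonzero entries, each at most $Ck^{v-p}\rho^{-e}$ in absolute value. The pattern contributes at most
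\[
CN^{-v}k^{v/2}\rho^{-e}=C(\sqrt k/N)^{v-e}(\sqrt k/\lambda)^e
\]
to $\|\Sigma\|_F$. Centering adds $O(1/N)$. Either $v>e$ or $v=e=p$. Since $k\le(\epsilon^*)^{-d/\beta}\le\lambda^2$,
\[
\|\Sigma\|_F\le C\{\sqrt k/N+(\sqrt k/\lambda)^p\}\le C(\epsilon^*)^2 .
\]

\step{Step 2: Size.}
Under the null, $\widehat\Psi(\theta)$ has mean zero and variance $O(N^{-1}+N^{-2}\rho^{-1})=O(N^{-1})$ at the true $\theta$. The part of $\widehat\Psi$ that varies with the parameter is a bounded U-statistic that is Lipschitz in the parameter. Hoeffding's inequality and a net of $\Theta$ therefore give $\sup_\Theta|\widehat\Psi-E\widehat\Psi|=O_p(\sqrt{\log N/N})$. By Assumption~\ref{ass}(ii), $|\xi|\le C|\widehat\theta-\theta|=o_p(\epsilon_A)$, uniformly over $\mathcal H_0$. Chebyshev's inequality bounds the size by $C/M^2+o(1)$.

\step{Step 3: Power.}
Let $\Pi$ be the $L^2$ projection on the span of $\Phi$. Under $\mathcal H_1(M\epsilon^*)$, we have $\|\Delta\|_{L^2}\ge M\epsilon^*$ and $\|\Delta-\Pi\Delta\|_{L^2}\le Ch^\beta\le C\epsilon^*$, whatever the value of $\widehat\theta$. Therefore
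\[
|\xi|\,\|\Delta\|_{L^2}\ge\int f_W\Delta\,\Pi\Delta\ge c\|\Delta\|_{L^2}^2-C\epsilon^*\|\Delta\|_{L^2}.
\]
For large $M$ this gives $|\xi|\ge cM\epsilon^*$. Chebyshev's inequality then bounds the probability of acceptance by $C/M^2$.
\end{proof}

\section{The lower bound from agents}\label{sec:agent}

All the lower bounds use one fact. If $P_0$ is a null law and $\bar P$ is a mixture of laws in $\mathcal H_1(\epsilon)$, then
\[
\mathcal R_N(\epsilon)\ge1-\mathrm{TV}(P_0,\bar P)\ge1-\tfrac12\chi^2(\bar P\,\|\,P_0)^{1/2}.
\]

Fix any $\theta_0\in\Theta$, and write $e_0:=e_{\theta_0}$ and $q_0:=q_{\theta_0}$. From now on, $1/h$ is a multiple of $p$. Partition $[0,1]^d$ into cubes of side $h$, called \emph{cells}. Group them into $p$ \emph{regions} $\mathcal A_1,\ldots,\mathcal A_p$ of $k=h^{-d}/p$ cells each. Let $z(x)$ be the cell containing $x$, and put $z_i:=z(X_i)$. Fix a nonzero $C^\infty$ function with values in $[0,1]$ and compact support in the open unit cube. Let $\psi$ consist of one rescaled copy of it in every cell.

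\begin{lemma}[Separation]\label{lem:sep}
Let $q=q_0(1+\tau F)$. Suppose that the derivatives of $F$ of order $j\le\bar\beta$ are bounded by $Ch^{-j}$. Suppose also that $F$ is at $L^2$ distance at least $c$ from all functions that are polynomials of degree less than $\bar\beta$ on each product of cells. Then $\|q\|_\beta\le L$ when $\tau/h^\beta$ is small enough, and
\[
\inf_\theta\|q-q_\theta\|_{L^2}\ge c\tau-Ch^{\bar\beta}.
\]
\end{lemma}

\begin{proof}
Interpolation between the derivative bounds gives $\|F\|_\beta\le Ch^{-\beta}$, which proves the first claim. By Taylor's theorem, $q_\theta/q_0-1$ is uniformly within $Ch^{\bar\beta}$ of such a piecewise polynomial. Since $q_0\ge c_0^p$, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:agent}
For every odd $p$, every $\beta>0$, and every sequence $\rho$, the rate $\epsilon_A$ is a lower bound. It is the minimax rate if $\lambda\ge N^{(4\beta+pd)/(p(4\beta+d))}$.
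\end{theorem}

\begin{proof}
Give each agent a type $\varsigma\in\{\pm1\}$ with $E[\varsigma\mid X=x]=v(x)$, and an independent uniform sign $\sigma$. Both can be generated from $(X,U)$. Let
\[
w=e_0(x,y)\bigl\{1+c_0\,\varsigma\,\mathbf 1\{\varsigma=\varsigma'\}\,\sigma\sigma'\bigr\},
\]
where primes refer to the second agent. Then $0\le w\le1$ and $g=e_0$.

Expand the product that defines $q$. Every nonempty proper subset of the cycle's edges has a vertex of degree one, so its term has mean zero. Since $p$ is odd,
\[
\frac{q(x)}{q_0(x)}-1=c_0^p\Bigl\{\prod_a\frac{1+v(x_a)}2-\prod_a\frac{1-v(x_a)}2\Bigr\}
=2^{1-p}c_0^p\sum_{|A|\text{ odd}}\ \prod_{a\in A}v(x_a).
\]
Thus $v=0$ gives a null model. For the alternatives take $v_\eta(x)=th^\beta\eta_{z(x)}\psi(x)$, with independent uniform signs $\eta_z$, a small constant $t$, and $h\asymp N^{-2/(4\beta+d)}$. The right side is then a constant times $\sum_av_\eta(x_a)+O(t^3h^{3\beta})$. The bump is not a polynomial, so Lemma~\ref{lem:sep} applies with $\tau\asymp th^\beta$. The alternatives lie in $\mathcal H_1(ct\epsilon_A)$ for large $N$.

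Revealing $(\varsigma_i,\sigma_i)$ can only increase the total variation distance. Given these variables and $X$, the links have the same law in all the models. For two independent sign vectors $\eta$ and $\eta'$,
\[
1+\chi^2=E\Bigl(1+\int v_\eta v_{\eta'}f\Bigr)^N
\le\bigl\{\cosh(CNt^2h^{2\beta+d})\bigr\}^{h^{-d}}\le e^{Ct^4}.
\]
Taking $t$ small proves the first claim. The condition on $\lambda$ says that $\epsilon^*=\epsilon_A$, so the second follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{The lower bounds from cycles}\label{sec:sparse}

\subsection{Reduction to cell labels}

Let $\phi(z,u;z',u')\in[-1,1]$ be symmetric in the two agents, with mean zero in $u$ for all values of its other arguments. For a cyclic sequence of cells $\mathbf z=(z_1,\ldots,z_\ell)$ with $\ell\ge3$, define
\[
m_\phi(\mathbf z):=E\prod_{a=1}^\ell\phi(z_a,U_a;z_{a+1},U_{a+1}).
\]
Let $\mathbb P_\phi$ be the law of the labels $(z_i)$ and of an auxiliary network $\widetilde D$. Given the labels and latent variables, its links are independent with probabilities $\rho(1+\phi_{ij})/2$, where $\phi_{ij}:=\phi(z_i,U_i;z_j,U_j)$. Write $\mathbb Q$ for this law when $\phi=0$.

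\begin{lemma}\label{lem:reduce}
The function $w_\phi:=e_0(x,y)\{1+c_0\psi(x)\psi(y)\phi(z(x),u;z(y),v)\}$ is a graphon with $g=e_0$ and
\begin{equation}\label{eq:q}
q(x)=q_0(x)\Bigl\{1+c_0^p\,m_\phi\bigl(z(x_1),\ldots,z(x_p)\bigr)\prod_a\psi(x_a)^2\Bigr\}.
\end{equation}
A single randomization, not depending on $\phi$, maps $\mathbb P_\phi$ to the law of $(X,D)$ under $w_\phi$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:q} follows from the expansion in the previous proof. Given $z_i$, draw $X_i$ from $f$ conditioned on that cell. Put $e:=e_0(X_i,X_j)$ and $r:=c_0\psi(X_i)\psi(X_j)$. Set $D_{ij}=1$, independently across pairs, with probability
\[
\rho e(1-r)+2er\widetilde D_{ij}\le e(1+r)\le1 .
\]
The resulting link probability is $\rho e(1+r\phi_{ij})$.
\end{proof}

It is therefore enough to bound distances between auxiliary laws. Put $\Omega:=\mathcal A_1\times\cdots\times\mathcal A_p$. Suppose that, on sequences of length $p$, $|m_\phi|\le\tau$ with equality on $\Omega$. Then Lemma~\ref{lem:sep} applies to \eqref{eq:q}, because $\Omega$ covers a fraction $p^{-p}$ of the cube and the product of squared bumps is not a polynomial.

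I also use an identity for Bernoulli likelihood ratios. Given the labels, the likelihood ratios with respect to $\mathbb Q$ of two arrays $(\phi_{ij})$ and $(\phi'_{ij})$ have inner product
\begin{equation}\label{eq:inner}
\prod_{i<j}\Bigl(1+\frac{\rho}{2-\rho}\,\phi_{ij}\phi'_{ij}\Bigr).
\end{equation}

\subsection{A Gaussian integral}

Let $U$ be an $N\times R$ matrix of independent standard normal variables, with rows $U_i$. Put $\Gamma_{ij}:=\langle U_i,U_j\rangle$ and $\mathcal K:=\{\max_i|U_i|^2\le2R\}$. For a symmetric matrix $B$ with zero diagonal, let $\cyc(B):=\sum B_{ij}B_{jl}B_{lm}B_{mi}$, the sum being over ordered quadruples of distinct indices.

\begin{lemma}\label{lem:gauss}
Suppose that $R\le N$ and $R/\log N\to\infty$. Let $b>0$ be such that $\mu:=Nb^2$ satisfies $R\mu\to0$. Then, uniformly over $B$ with $\max|B_{ij}|\le b$ and $\|B\|\le1/8$, the factors $1+B_{ij}\Gamma_{ij}$ are eventually positive on $\mathcal K$, and
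\[
\log E\Bigl[\mathbf 1_{\mathcal K}\prod_{i<j}(1+B_{ij}\Gamma_{ij})\Bigr]
\le\frac R6\tr B^3+CR|\cyc(B)|+CNR\mu^2(\|B\|+\mu)+o(1).
\]
\end{lemma}

The bound contains no term of order $R\tr B^2$ or $NR\mu^2$. Both can diverge in the application.

\begin{proof}
Put $x_{ij}:=B_{ij}\Gamma_{ij}$. On $\mathcal K$ we have $|x_{ij}|\le2Rb\le2\sqrt{R\mu}\le1/2$. Define
\[
\mu_i:=\sum_jB_{ij}^2\le\mu,\qquad M:=\operatorname{diag}(\mu_i),\qquad A:=B-M,\qquad\Sigma:=(I-A)^{-1}.
\]
Then $\|A\|\le\kappa:=\|B\|+\mu\le1/4$. Let $E_\Sigma$ denote expectation when the columns of $U$ are independent $N(0,\Sigma)$. The expectation in the lemma equals
\begin{equation}\label{eq:tilt}
\det(I-A)^{-R/2}\,E_\Sigma[\mathbf 1_{\mathcal K}e^G],
\end{equation}
where
\[
G:=\sum_{i<j}\Bigl\{\log(1+x_{ij})-x_{ij}+\tfrac12B_{ij}^2(|U_i|^2+|U_j|^2)\Bigr\}.
\]

\step{Step 1: The determinant.}
Expand $-\log\det(I-A)=\sum_{\ell\ge1}\tr A^\ell/\ell$. Direct calculation gives
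\[
\tr A+\tfrac12\tr A^2+\tfrac13\tr A^3=-\tfrac12\sum_i\mu_i-\tfrac12\sum_i\mu_i^2+\tfrac13\tr B^3-\tfrac13\sum_i\mu_i^3 .
\]
Since $\|M\|\le\mu$ and $\|B\|_F^2\le N\mu$, we have $|\tr A^4-\tr B^4|\le CN\mu^2\kappa$. Counting closed walks of length four gives $\tr B^4\le\cyc(B)+2\sum_i\mu_i^2$. The terms with $\ell\ge5$ total at most $\kappa\tr A^4$. The leading multiples of $\sum_i\mu_i^2$ cancel, and
\begin{equation}\label{eq:det}
-\frac R2\log\det(I-A)\le-\frac R4\sum_i\mu_i+\frac R6\tr B^3+CR|\cyc(B)|+CNR\mu^2\kappa .
\end{equation}

\step{Step 2: Log-concavity.}
Let $\nu$ be the Gaussian law underlying $E_\Sigma$, conditioned on $\mathcal K$. Since $\Sigma_{ii}\le4/3$, the complement of $\mathcal K$ has Gaussian probability at most $Ne^{-cR}$, which is smaller than every negative power of $N$.

The probability measure $\nu_1\propto e^G\nu$ has density proportional to $e^{-\mathcal V}$ on the convex set $\mathcal K$, where $\mathcal V:=\frac12\|U\|_F^2-\sum_{i<j}\log(1+x_{ij})$. The second derivative of $\mathcal V$ in a direction $H$ is at least
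\[
\|H\|_F^2-\sum_{i\ne j}\frac{B_{ij}}{1+x_{ij}}\langle H_i,H_j\rangle
\ge(1-\|B\|-4R\mu)\|H\|_F^2\ge\tfrac12\|H\|_F^2 .
\]
Here I used that $B_{ij}/(1+x_{ij})$ differs from $B_{ij}$ by at most $4Rb^2$.

If $\nabla^2\mathcal V\succeq I/2$ on a convex support, the logarithmic Sobolev inequality states that $\mathrm{KL}(\nu\|\nu_1)\le E_\nu|\nabla\log(d\nu/d\nu_1)|^2$ (Bobkov and Ledoux, 2000, Section~3). In the present case this reads $\log E_\nu e^G-E_\nu G\le E_\nu|\nabla G|^2$. Hence
\begin{equation}\label{eq:lsi}
\log E_\Sigma[\mathbf 1_{\mathcal K}e^G]\le E_\nu G+E_\nu|\nabla G|^2 .
\end{equation}

\step{Step 3: The mean.}
We have $\Sigma=I+A+A\Sigma A$, and each row of $A$ has squared length at most $2\mu$. Therefore, for $i\ne j$,
\[
|\Sigma_{ii}-1|\le4\mu,\qquad|\Sigma_{ij}|\le b+3\mu\le R^{-1/2},\qquad\|\Sigma-I\|_F\le2Nb .
\]
Under $E_\Sigma$, the variable $\Gamma_{ij}$ is a sum of $R$ i.i.d.\ products of normal variables. Each has mean $\Sigma_{ij}$, variance $\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2$, and third cumulant $O(|\Sigma_{ij}|)$. It follows that
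\[
E_\Sigma\Gamma_{ij}^2\ge R\Sigma_{ii}\Sigma_{jj},\qquad
|E_\Sigma\Gamma_{ij}^3|\le CR^2|\Sigma_{ij}|,\qquad
E_\Sigma\Gamma_{ij}^8\le CR^4 .
\]
The inequality $\log(1+x)\le x-x^2/2+x^3/3$ bounds $G$ on $\mathcal K$ by a polynomial whose second moment is at most a power of $N$. Conditioning on $\mathcal K$ changes its mean by $o(1)$. Hence
\begin{align}
E_\nu G&\le\frac R2\sum_{i<j}B_{ij}^2\{1-(\Sigma_{ii}-1)(\Sigma_{jj}-1)\}+CR^2b^3\sum_{i<j}|\Sigma_{ij}|+o(1)\notag\\
&\le\frac R4\sum_i\mu_i+CNR\mu^3+CR^2\mu^2+o(1).\label{eq:mean}
\end{align}

\step{Step 4: The gradient.}
Put $\mathcal C_i:=\sum_jB_{ij}^2(U_jU_j^\top-I)$ and $W_{ij}:=B_{ij}x_{ij}^2/(1+x_{ij})$. Then
\[
\nabla_{U_i}G=-\mathcal C_iU_i+\sum_jW_{ij}U_j .
\]
Write $U=\Sigma^{1/2}Y$ with $Y$ standard normal. Then $\mathcal C_i=Y^\top H_iY-\mu_iI$, where $H_i:=\Sigma^{1/2}\operatorname{diag}_j(B_{ij}^2)\Sigma^{1/2}$ satisfies $\|H_i\|\le2b^2$ and $|\tr H_i-\mu_i|\le4\mu^2$. The Hanson--Wright inequality, applied on a net of the unit sphere in $\mathbb R^R$ (Vershynin, 2018, Chapters~4 and~6), gives
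\[
E\|Y^\top H_iY-(\tr H_i)I\|^2\le C(R\|H_i\|_F^2+R^2\|H_i\|^2)\le CNRb^4 .
\]
As $|U_i|^2\le2R$ on $\mathcal K$, we obtain $\sum_iE_\nu|\mathcal C_iU_i|^2\le C(R^2\mu^2+NR\mu^4)$.

For the other term, $E_\Sigma\|U\|^4\le CN^2$ and the Cauchy--Schwarz inequality give
\[
E_\nu\|WU\|_F^2\le E_\nu\bigl[\|U\|^2\|W\|_F^2\bigr]\le CN^3b^6R^2=CR^2\mu^3 .
\]
Thus $E_\nu|\nabla G|^2\le CNR\mu^4+o(1)$. Insert this bound and \eqref{eq:mean} into \eqref{eq:lsi}, and add \eqref{eq:det}. The terms $\frac R4\sum_i\mu_i$ cancel, and \eqref{eq:tilt} gives the claim.
\end{proof}

\subsection{Triangles}

\begin{theorem}[Minimax rate for triangles]\label{thm:triangle}
Let $p=3$ and $\beta>3d/4$, and suppose that $\log\lambda/\log\log N\to\infty$. The minimax rate is
\[
\epsilon^*=\max\bigl\{N^{-2\beta/(4\beta+d)},\ \lambda^{-6\beta/(4\beta+3d)}\bigr\}.
\]
When the second term is the larger, the lower bound holds even if the null is the single parametric model $w=e_{\theta_0}$ and every alternative has $g=e_{\theta_0}$.
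\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:agent}, it suffices to prove the lower bound along a subsequence with $\epsilon_C\ge\epsilon_A$. Choose $h$ with $h^\beta\asymp\epsilon_C$. Then
\[
k\asymp\lambda^{6d/(4\beta+3d)}\le N^{2d/(4\beta+d)}.
\]
Because $\beta>3d/4$, the first exponent is below $1$ and the second below $1/2$. Hence
\begin{equation}\label{eq:range}
k/\log N\to\infty,\qquad k\log N/\lambda\to0,\qquad k\le N^{1/2-c}.
\end{equation}

\step{Step 1: The alternatives.}
For a small constant $t\in(0,1)$, set
\[
R:=\lceil k^{3/2}\rceil,\qquad\delta^2:=\frac{t}{\lambda\sqrt k},\qquad U_i\sim N(0,I_R).
\]
Let $\eta$ be a symmetric $3k\times3k$ matrix indexed by cells. Its entries are independent uniform signs for pairs of cells in different regions, and zero otherwise. Define
\[
\phi_\eta(z,u;z',u'):=\eta_{zz'}\,[\delta\langle u,u'\rangle],
\]
where the brackets denote truncation to $[-1,1]$. This kernel is odd in $u$, so it has mean zero. For three cells, $m_{\phi_\eta}(\mathbf z)=\tau\,\eta_{z_1z_2}\eta_{z_2z_3}\eta_{z_3z_1}$, where $\tau$ does not depend on $\eta$ or $\mathbf z$.

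Without truncation, $\tau$ would be $\delta^3E[\Gamma_{12}\Gamma_{23}\Gamma_{31}]=R\delta^3$. By \eqref{eq:range}, both $\delta^2R$ and $\delta$ are $o(1/\log N)$. By Bernstein's inequality, $\Pr(\delta|\Gamma_{12}|>1)$ is then smaller than every negative power of $N$. The Cauchy--Schwarz inequality yields
\[
\tau=(1+o(1))R\delta^3\asymp t^{3/2}k^{3/4}\lambda^{-3/2}\asymp t^{3/2}h^\beta .
\]
By Lemmas~\ref{lem:sep} and~\ref{lem:reduce}, every $w_{\phi_\eta}$ lies in $\mathcal H_1(ct^{3/2}\epsilon_C)$ for large $N$. It remains to compare the mixture $\bar{\mathbb P}$ of the laws $\mathbb P_{\phi_\eta}$ with $\mathbb Q$.

\step{Step 2: A typical event.}
With probability tending to one, every cell contains at most $n:=CN/k$ agents. Condition on such labels. For $\ell\in\{3,4\}$ and a sequence $\mathbf z$ of $\ell$ cells, let $T_{\mathbf z}(U)$ be the sum of $\Gamma_{i_1i_2}\cdots\Gamma_{i_\ell i_1}$ over distinct agents, with $i_a$ in the $a$th cell of $\mathbf z$. Let $\mathcal G$ be the event that:
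\begin{enumerate}
\item[(a)] $U\in\mathcal K$ and $|\Gamma_{ij}|\le C\sqrt{R\log N}$ for all $i\ne j$;
\item[(b)] $\|\sum_{i:z_i=z}U_iU_i^\top\|\le C(n+R)$ for every cell $z$;
\item[(c)] $|T_{\mathbf z}(U)|\le2n^\ell R$ for $\ell\in\{3,4\}$ and every $\mathbf z$.
\end{enumerate}
Standard Gaussian tail bounds show that (a) and (b) hold with probability tending to one.

For (c), write each summand as $\tr\prod_a(I+\mathcal W_{i_a})$, with $\mathcal W_i:=U_iU_i^\top-I$, and expand. The constant term of $T_{\mathbf z}$ lies in $[0,n^\ell R]$. Terms that involve different sets of the independent centered matrices $\mathcal W_i$ are uncorrelated. Moreover, $E\mathcal W_i^2=(R+1)I$ and $E(\tr\mathcal W_iH)^2\le2\|H\|_F^2$ for fixed $H$. Hence $E(\tr\mathcal W_1\cdots\mathcal W_j)^2\le CR^j$. There are $O(n^j)$ sets of $j$ agents, each with coefficient $O(n^{\ell-j})$. Therefore
\[
\operatorname{Var}[T_{\mathbf z}]\le Cn^{2\ell}\sum_{j=1}^\ell(R/n)^j\le CN^{-1/2}(n^\ell R)^2,
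\]
using $n\ge N^{1/2}$ and $R\le N^{3/4}$.

For Gaussian polynomials of bounded degree, the $L^{12}$ norm is at most a constant times the $L^2$ norm (Janson, 1997, Chapter~5). So (c) fails for a given $\mathbf z$ with probability $O(N^{-3})$. There are $O(N^2)$ sequences, and thus $\Pr(\mathcal G)\to1$. By (a) and \eqref{eq:range}, no truncation occurs on $\mathcal G$.

\step{Step 3: The second moment.}
Let $\bar{\mathbb P}_{\mathcal G}$ be the mixture with $U$ conditioned on $\mathcal G$. It is within $o(1)$ of $\bar{\mathbb P}$ in total variation. Let $(\eta',V)$ be an independent copy of $(\eta,U)$. The entrywise product $s$ of $\eta$ and $\eta'$ has the same law as $\eta$. Put
\[
B_{ij}:=\gamma\,s_{z_iz_j}\langle V_i,V_j\rangle,\qquad
\gamma:=\frac{\rho\delta^2}{2-\rho}\le\frac t{N\sqrt k}.
\]
By \eqref{eq:inner},
\begin{equation}\label{eq:second}
1+\chi^2(\bar{\mathbb P}_{\mathcal G}\|\mathbb Q)
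=\Pr(\mathcal G)^{-2}\,E\Bigl[\mathbf 1_{\mathcal G}(V)\,\mathbf 1_{\mathcal G}(U)\prod_{i<j}(1+B_{ij}\Gamma_{ij})\Bigr].
\end{equation}
Fix $V\in\mathcal G$. The matrix $B$ has zero diagonal. By (a), its entries are bounded by $b:=C\sqrt{R\log N/k}/N$, so that $\mu\le C\sqrt k\log N/N$ and $R\mu\to0$.

Also $B=\gamma\,\mathbf V(s\otimes I_R)\mathbf V^\top$, where row $i$ of $\mathbf V$ contains $V_i$ in block $z_i$ and zeros elsewhere. By (b),
\[
\|B\|\le C\|s\|(k^{-3/2}+k/N).
\]
This tends to zero uniformly, because $\|s\|\le2k$. Lemma~\ref{lem:gauss} therefore applies, and its positivity statement allows $\mathbf 1_{\mathcal G}(U)$ to be enlarged to $\mathbf 1_{\mathcal K}(U)$. Its remainder satisfies
\[
NR\mu^2(\|B\|+\mu)\le C\log^3N\Bigl\{\frac{\|s\|}{\sqrt k}\Bigl(\frac{k^{3/2}}N+\frac{k^4}{N^2}\Bigr)+\frac{k^3}{N^2}\Bigr\}
=o(1)\Bigl(1+\frac{\|s\|^2}k\Bigr).
\]
The expectation over $U$ in \eqref{eq:second} is thus at most $e^J$, where
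\[
J:=J_3+C|J_4|+o(1)(1+\|s\|^2/k),\qquad J_3:=\frac R6\tr B^3,\qquad J_4:=R\cyc(B).
\]

\step{Step 4: Averaging over the signs.}
Grouping agents by cell gives
\[
J_3=\sum_{\mathbf z\in\Omega}y_{\mathbf z}\,s_{z_1z_2}s_{z_2z_3}s_{z_3z_1},\qquad
J_4=\sum_{\mathbf z}y_{\mathbf z}\,s_{z_1z_2}s_{z_2z_3}s_{z_3z_4}s_{z_4z_1},
\]
with $y_{\mathbf z}=R\gamma^\ell T_{\mathbf z}(V)$. By (c), $|y_{\mathbf z}|\le Ct^3k^{-3/2}$ in the first sum and $|y_{\mathbf z}|\le Ct^4k^{-3}$ in the second.

Every product of entries of $s$ has nonnegative mean. Expanding the exponential in its power series therefore shows that replacing each $y_{\mathbf z}$ by its upper bound increases the exponential moment. For $J_4$, use $\tr s^4\le6k^2\|s\|^2$. For any fixed constant $C'$,
\[
E\exp(\pm C'J_4/t)\le E\exp(Ct^3k^{-3}\tr s^4)\le E\exp(Ct^3\|s\|^2/k).
\]
For $J_3$, let $s^{12},s^{23},s^{31}$ be the three $k\times k$ blocks of $s$. Integrating over $s^{31}$ and using $\cosh x\le e^{x^2/2}$,
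\[
E\exp(3J_3/t)\le E\exp\bigl(Ct^4k^{-3}\|s^{12}s^{23}\|_F^2\bigr)\le E\exp(Ct^4\|s\|^2/k).
\]
The variable $\|s\|/\sqrt k$ has bounded sub-Gaussian norm (Vershynin, 2018, Theorem~4.4.5), so $E\exp(c\|s\|^2/k)\le2$. For small $t$ and large $N$, H\"older's inequality now gives $Ee^{J/t}\le4$. Jensen's inequality gives $Ee^J\le4^t$.

Hence $\chi^2(\bar{\mathbb P}_{\mathcal G}\|\mathbb Q)\le4^t-1+o(1)$, uniformly over the labels retained in Step~2. By Lemma~\ref{lem:reduce}, the total variation distance between the original laws is arbitrarily small when $t$ is small. The null law there is that of $w=e_{\theta_0}$.
\end{proof}

\subsection{Longer cycles}

For longer cycles I compare two models that both have unobserved heterogeneity. The null is chosen to reproduce every cycle moment of the alternatives, except those that go an odd number of times around the $p$ regions.

\begin{theorem}[All $pd$ covariates count]\label{thm:cycle}
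Let $p\ge3$ be odd and $\beta\ge p(p-2)d$. For every $\alpha>0$ there are positive constants $c_\alpha,C_\alpha,\lambda_\alpha$ such that, for every fixed $\lambda\ge\lambda_\alpha$ and $\rho=\lambda/N$,
\[
\limsup_{N\to\infty}\mathcal R_N\bigl(C_\alpha\lambda^{-2p\beta/(4\beta+pd)}\bigr)\le\alpha,\qquad
\liminf_{N\to\infty}\mathcal R_N\bigl(c_\alpha\lambda^{-2p\beta/(4\beta+pd)}\bigr)\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}. For the second, choose $h^\beta\asymp\epsilon_C$ and $\delta^2:=t\sqrt k/\lambda$. Then $\delta^p\asymp t^{p/2}h^\beta$. These quantities stay fixed as $N\to\infty$.

\step{Step 1: The null and the alternatives.}
Let $U_i$ consist of independent uniform signs indexed by $\iota=(\omega,j)\in\Omega\times\{1,2\}$. Given signs $\eta=(\eta_\iota)$, let $W_\iota$ be the weighted adjacency matrix of the cycle of cells $\omega_1,\ldots,\omega_p$. The edge $\{\omega_p,\omega_1\}$ has weight $\eta_\iota$, and the other edges have weight one. Define
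\[
\phi_\eta(z,u;z',u'):=\delta\sum_\iota W_\iota(z,z')\,u_\iota u'_\iota .
\]
A pair of cells is an edge of at most $k^{p-2}$ of these cycles, so $|\phi_\eta|\le2k^{p-2}\delta$. The condition on $\beta$ gives $k^{2p-7/2}\le C\lambda$. Hence $|\phi_\eta|\le1/2$ for small $t$.

For a cyclic sequence $\mathbf z$ of length $\ell$, let $r(\mathbf z)$ count its steps between regions $p$ and $1$. Writing $m_\eta:=m_{\phi_\eta}$,
\begin{equation}\label{eq:m}
m_\eta(\mathbf z)=\delta^\ell\sum_{\omega:\ \mathbf z\text{ is a closed walk on }\omega}
\bigl(\eta_{\omega,1}^{r(\mathbf z)}+\eta_{\omega,2}^{r(\mathbf z)}\bigr).
\end{equation}
If $r(\mathbf z)$ is even, this does not depend on $\eta$. If it is odd, a closed walk on $\omega$ visits all $p$ cells of $\omega$, so it determines $\omega$ and has $\ell\ge p$. Because $p$ is odd, every closed walk of length $p$ on $\omega$ goes around exactly once.

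For the null take $\eta_{\omega,1}=1$ and $\eta_{\omega,2}=-1$. Then $m_\eta=0$ on all sequences of length $p$, so $w_{\phi_\eta}\in\mathcal H_0$ by \eqref{eq:q}. For the alternatives take $\eta_{\omega,1}=\eta_{\omega,2}=:\eta_\omega$, independent and uniform. On sequences of length $p$ we then have $|m_\eta|\le2\delta^p$, with equality on $\Omega$. By Lemma~\ref{lem:sep}, these models lie in $\mathcal H_1(ct^{p/2}\epsilon_C)$ once $\lambda$ is large enough.

\step{Step 2: Cycle counts.}
Let $\pi_z\le C/k$ be the probability of cell $z$, and put $\bar\lambda:=\lambda/2$. A \emph{type} $\nu$ is a cyclic sequence of $\ell=|\nu|\ge3$ cells, up to rotation and reflection. Let $Z_\nu$ count the cycles of type $\nu$ in $\widetilde D$, and define
\[
\Lambda_\nu:=\frac{\bar\lambda^\ell}{2\ell}\sum_{\mathbf z\in\nu}\prod_a\pi_{z_a}.
\]
Under $\mathbb P_{\phi_\eta}$, any finitely many $Z_\nu$ converge to independent Poisson variables with means $\Lambda_\nu\{1+m_\eta(\nu)\}$. Indeed, vertex-disjoint cycles give the required factorial moments. Unions of overlapping distinct cycles have more edges than vertices and contribute $O(1/N)$. The same statement holds under $\mathbb Q$, with means $\Lambda_\nu$.

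\step{Step 3: The second moment.}
Let $\mathcal G$ be the event that $\|\sum_{i:z_i=z}U_iU_i^\top\|\le CN/k$ for all cells $z$. Its probability tends to one by the law of large numbers. Let $\mathcal L_\eta$ be the density of $\mathbb P_{\phi_\eta}(\,\cdot\cap\mathcal G)$ with respect to $\mathbb Q$. I claim that
\begin{equation}\label{eq:L2}
E_{\mathbb Q}\mathcal L_\eta^2\to\exp\Bigl\{\sum_\nu\Lambda_\nu m_\eta(\nu)^2\Bigr\}<\infty .
\end{equation}
Let $V$ be an independent copy of $U$, and put $K_{ij}:=\phi_{ij}(U)\phi_{ij}(V)$. This is a bounded degenerate kernel on a finite space. Each entrywise product of $W_\iota$ and $W_{\iota'}$ has operator norm at most $2$. The eigenvalues $\kappa_l$ of $K$ therefore satisfy $\bar\lambda|\kappa_l|\le C\lambda\delta^2/k=Ct/\sqrt k<1$.

By the central limit theorem and the law of large numbers, the product \eqref{eq:inner} converges in law to
\[
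\exp\Bigl\{\frac{\bar\lambda}2\sum_l\kappa_l(\xi_l^2-1)-\frac{\bar\lambda^2}4\sum_l\kappa_l^2\Bigr\},
\]
with independent standard normal $\xi_l$. The mean of this limit is $\exp\{\sum_{\ell\ge3}\bar\lambda^\ell\tr K^\ell/(2\ell)\}$, which is the right side of \eqref{eq:L2}.

For uniform integrability, put $S_{z\iota\iota'}:=\sum_{i:z_i=z}U_{i\iota}V_{i\iota'}$. The product \eqref{eq:inner} is at most $\exp(\lambda\delta^2|S|^2/N)$. Given the labels and $V\in\mathcal G$, the vector $S$ has fixed dimension and is sub-Gaussian with variance proxy $CN/k$. Since $\lambda\delta^2/k=t/\sqrt k$ is small, the product has a bounded second moment on $\{V\in\mathcal G\}$. This proves \eqref{eq:L2}.

\step{Step 4: Comparison of the Poisson limits.}
Let $Z^{(\ell)}$ collect the counts of length at most $\ell$. By Step~2 and Fatou's lemma,
\[
\liminf_NE_{\mathbb Q}\bigl[E_{\mathbb Q}(\mathcal L_\eta\mid Z^{(\ell)})^2\bigr]
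\ge\exp\Bigl\{\sum_{|\nu|\le\ell}\Lambda_\nu m_\eta(\nu)^2\Bigr\}.
\]
With \eqref{eq:L2}, this shows that $\mathcal L_\eta-E_{\mathbb Q}(\mathcal L_\eta\mid Z^{(\ell)})\to0$ in $L^2(\mathbb Q)$ when first $N\to\infty$ and then $\ell\to\infty$. There are finitely many $\eta$. The limiting total variation distance between the null and the mixture is therefore at most the supremum over $\ell$ of the distance between their Poisson limits for $Z^{(\ell)}$.

In these limits, types whose mean does not depend on $\eta$ drop out. By \eqref{eq:m}, each remaining type belongs to one $\omega$. Its mean is $\Lambda_\nu$ under the null and $\Lambda_\nu(1+2\eta_\omega\delta^{|\nu|})$ under the alternatives. There are at most $p2^\ell$ closed walks of length $\ell$ on $\omega$, so the remaining types belonging to $\omega$ satisfy
\[
\Upsilon_\omega:=4\sum_\nu\Lambda_\nu\delta^{2|\nu|}\le C\sum_{\ell\ge p}(C\lambda\delta^2/k)^\ell\le Ct^pk^{-p/2}.
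\]
The limits are products over the $k^p$ values of $\omega$. Hence
\[
1+\chi^2\le\prod_\omega\cosh\Upsilon_\omega\le\exp(Ct^{2p}).
\]
Taking $t$ small and applying Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For odd cycles, the rate suggested by Ding's normalization is optimal as long as agents are the main source of sampling error. When cycles become scarce, the noise in their counts takes over, and that noise varies with the covariates of every agent in the cycle. Theorems~\ref{thm:triangle} and~\ref{thm:cycle} show that, in the ranges they cover, no other feature of the network can make up for it.

Several cases remain open. I have not determined the sparse rate for triangles when $\beta\le3d/4$. For $p\ge5$, the sparse lower bound covers only bounded degree, smooth alternatives, and the homomorphism moment. Both sparse constructions also use latent variables of growing dimension, so faster rates may be possible when that dimension is restricted.

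\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E. and N. Verzelen (2014). Community detection in dense random networks. \emph{Annals of Statistics} 42, 940--969.

Bickel, P. J., A. Chen, and E. Levina (2011). The method of moments and degree distributions for network models. \emph{Annals of Statistics} 39, 2280--2301.

Bobkov, S. G. and M. Ledoux (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis} 10, 1028--1052.

Bubeck, S., J. Ding, R. Eldan, and M. Z. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms} 49, 503--532.

Ding, O. (2026a). Testing conditional moment restrictions in networks. arXiv:2611.11183.

Ding, O. (2026b). Nonparametric subgraph regression. arXiv:2611.07240.

Du, H., C. Mao, N. Sun, Y. Wu, and J. Xu (2026). Resolution of the detection threshold conjecture for random geometric graphs in the $d>n$ regime. arXiv:2607.02013.

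Graham, B. S. (2024). Sparse network asymptotics for logistic regression under possible misspecification. \emph{Econometrica} 92, 1837--1868.

Graham, B. S., F. Niu, and J. L. Powell (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.

H\"ardle, W. and E. Mammen (1993). Comparing nonparametric versus parametric regression fits. \emph{Annals of Statistics} 21, 1926--1947.

Hounyo, U., J. Lin, and X. Song (2026). Specification testing for dyadic regression models. arXiv:2607.26366.

Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combinatorics, Probability and Computing} 4, 369--405.

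Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Lacker, D., S. Mukherjee, and L. C. Yeung (2024). Mean field approximations via log-concavity. \emph{International Mathematics Research Notices}.

Liu, S. and M. Z. R\'acz (2023). Phase transition in noisy high-dimensional random geometric graphs. \emph{Electronic Journal of Statistics} 17. arXiv:2103.15249.

Mao, C., Y. Wu, and J. Xu (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields} 162, 431--461.

Robinson, R. W. and N. C. Wormald (1992). Almost all cubic graphs are Hamiltonian. \emph{Random Structures \& Algorithms} 3, 117--125.

Thouless, D. J., P. W. Anderson, and R. G. Palmer (1977). Solution of `Solvable model of a spin glass'. \emph{Philosophical Magazine} 35, 593--601.

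Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup
\end{document}
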